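# When Is Asynchronous Distributed Dropout Stable? A Rank-One Criterion for Device-Dependent Submodels

Claude

*Autonomous unpublished manuscript*

## Abstract

In `AsyncDrop` (Dun et al., 2023), each client trains a masked submodel, and the server mixes the stale result into the global model with weight $\alpha$. We determine which assignments of submodels to devices keep this protocol stable on convex losses. Let client $i$ keep each weight of group $j$ with probability $p_{ij}$. The protocol is stable if and only if the matrix $(1-\alpha p_{ij})$ agrees with a positive rank-one matrix wherever $p_{ij}>0$. In that case we prove guarantees that need no delay bound. Otherwise, one realizable least-squares problem diverges exponentially for every admissible step size, every number of local steps and every schedule within a given delay bound. Rescaling the local steps repairs every assignment. We also give an exact criterion for clients that may idle between jobs, which fixed nested submodels violate. Finally, we show that `Hetero AsyncDrop` can diverge on a problem with four weights.

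## 1 Introduction

**Background on asynchronous dropout.** Devices in Federated Learning (FL) differ in speed and in capacity. Asynchronous model mixing [2] addresses the first difference by merging each local model when it arrives. Submodel training [3, 4] addresses the second by giving each device only part of the model. Dun, Hipolito, Jermaine, Dimitriadis and Kyrillidis [1] combine the two in `AsyncDrop`. Their variant `Hetero AsyncDrop` also chooses the masks according to device speed.

**Two stable ingredients.** On smooth convex losses, each technique is safe when used alone. Without dropout, a write averages the server model with a nonexpansive image of an earlier model, whatever the delay. Without staleness, a write is a nonexpansive map, whatever the mask. One might expect the combination to be safe too, at least for short delays and small steps.

**The question of this work.** Adapting submodels to devices motivates [1], but the theorem there gives every device and every filter the same dropout rate. We therefore ask:

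> *Which device-dependent dropout rates can be combined with asynchronous mixing?*

Our contributions are the following.

- We give a necessary and sufficient condition for stability. When it holds, we identify the objective being minimized. When it fails, neither smaller steps nor a different bounded-delay schedule prevents divergence (Theorem 1).
- We give a correction that makes every assignment stable and adds no communication (Corollary 2).
- We give a stricter exact condition for clients that may idle, assuming each device class has at least two members (Theorem 3).
- We show that the mask rule of `Hetero AsyncDrop` can diverge where uniformly random masks are stable (Theorem 4).

## 2 Problem Setup

**Models and masks.** There are $S$ clients. The model $W\in\mathbb R^{Jm}$ consists of $J$ groups, such as layers, of $m$ weights each. A *keep table* is a matrix $p\in[0,1]^{S\times J}$. A mask for client $i$ is a diagonal $0/1$ matrix $M$ that keeps each weight of group $j$ independently with probability $p_{ij}$. Fix $\alpha\in(0,1)$ and put

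$$q_{ij}=1-\alpha p_{ij},\qquad P_i=\mathbb E M,\qquad Q_i=I-\alpha P_i .$$

**Assumption 1 (Losses).** Each local loss $F_i$ is nonnegative, convex and $L$-smooth, and the step size satisfies $0<\eta\le 1/L$.

The *dropout loss* of client $i$ is $\bar F_i(W)=\mathbb E F_i(MW)$. We write $\|v\|_D^2=v^\top Dv$.

**The protocol.** Write number $t\ge1$ is made by client $i_t$, which read the model $W_{r_t}$ and drew an independent mask $M_t$. With full local gradients and $l$ local steps, Algorithm 2 of [1] is

$$V_t^0=M_tW_{r_t},\qquad V_t^{s+1}=V_t^s-\eta M_t\nabla F_{i_t}(V_t^s)\quad(0\le s<l), \tag{1}$$

$$W_t=W_{t-1}+\alpha\,(V_t^l-M_tW_{t-1}). \tag{2}$$

**Schedules.** The sequence $(i_t,r_t)$ is deterministic. It is *always-on* if $r_t$ is the index of the previous write by $i_t$, or $0$ if there is none. This is the loop of Algorithm 2, in which a client reads immediately after writing. In an *intermittent* schedule, $r_t$ may be any index from that previous write up to $t-1$. A schedule is *$\tau$-fair* if every client appears in every $\tau$ consecutive writes.

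**Stability.** A table is *stable* for a class of schedules if there is a constant $C$ such that any two runs with the same masks satisfy

$$\mathbb E\|W_t-W_t'\|^2\le C\|W_0-W_0'\|^2 .$$

This must hold for all $t,m,l$, all schedules in the class, and all losses and step sizes obeying Assumption 1.

## 3 Challenges and Related Work

**Challenges.** A model that a client has read will later be partly written back, so it belongs to the state of the system. In group $j$, give the server's value weight $1$, and the value last read by client $i$ weight $q_{ij}^{-1}-1$. Under an always-on schedule, merging preserves this weighted sum in expectation. A local increment enters the sum multiplied by $\alpha/q_{ij}$.

Staleness therefore gives client $i$ a hidden preconditioner $Q_i^{-1}$. It does not depend on the length of the delay, and it persists as $\eta\to0$. Stability turns on whether the clients' preconditioners are compatible.

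**Related work.** The theorem of [1] treats a one-hidden-layer CNN with bounded delays, one local step and one dropout rate. It analyzes a stale-gradient recursion in place of the mixing rule (2). Our results concern (2) itself and do not contradict that theorem.

For synchronous submodel training, Shulgin and Richtárik [5] analyze quadratics, and Deng, Qiao and Mahdavi [6] prove convergence and stability with one keep rate per client. An asynchronous perturbation of a synchronous bound appears in [7].

The closest asynchronous results are sufficient conditions. DEGAS [8] overwrites a uniformly sampled block with a stale value and converges with delay-free parameters. The sufficiency half of Theorem 3 uses the same kind of recursion. Grishchenko et al. [9] allow non-uniform coordinate probabilities, shared by all workers, under a different aggregation rule. For $\mu$-strongly convex losses, their basic method requires $p_{\min}/p_{\max}>(1-\eta\mu)^2$. In both works the workers read the full model.

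Chazan and Miranker [10] give an exact condition for asynchronous linear iterations, with divergence produced by an adversarial schedule. We know of no earlier exact criterion for asynchronous submodel training.

Three ideas below have clear precedents. Accounting for work in progress is standard in analyses of asynchronous SGD [11, 12]. Wang et al. [13] show that explicit client preconditioners bias FL and remove the bias by reweighting, and our correction is of that type. The cycle test in Appendix C has the form of Kolmogorov's reversibility criterion [14].

## 4 A Rank-One Criterion for `AsyncDrop`

**The criterion.** Consider the condition

$$\text{there exist } a_i,b_j>0 \text{ such that } a_i\,(1-\alpha p_{ij})=b_j \text{ whenever } p_{ij}>0. \tag{R}$$

For a table with positive entries, (R) says that $(1-\alpha p_{ij})$ has rank one. Given $b$, let $Z$ be diagonal, with entry $z_j=b_j\big(1+\sum_i(q_{ij}^{-1}-1)\big)$ on group $j$.

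**Theorem 1.** *A table is stable for always-on schedules if and only if (R) holds. More precisely:*

**(A)** *Suppose that (R) and Assumption 1 hold. For every always-on schedule and every $U\in\mathbb R^{Jm}$:*

1. *The stability bound holds with $C=\max_j z_j/\min_j b_j$.*
2. *For every $T$,*
$$\sum_{t=1}^T a_{i_t}\Big[(1-2\eta lL)\,\mathbb E\bar F_{i_t}(W_{r_t})-\bar F_{i_t}(U)\Big]\le\frac{\|W_0-U\|_Z^2}{2\alpha\eta l}.$$
3. *Suppose the schedule consists of rounds of $N$ writes, each containing $N_i\ge1$ writes of client $i$ in any order. Put*
$$\mathcal F=\sum_iN_ia_i\bar F_i,\qquad \bar W=\frac1n\sum_{k=0}^{n-1}W_{kN},\qquad \beta=2+\frac{2\alpha^2N^2\max_i a_i}{(1-\alpha)\min_i a_i}.$$
*If $\beta\eta lL<1$, then*
$$(1-\beta\eta lL)\,\mathbb E\mathcal F(\bar W)\le\mathcal F(U)+\frac{\|W_0-U\|_Z^2}{2\alpha\eta l\,n}.$$

**(B)** *Suppose that (R) fails, and fix $\tau$. There are $c,m_0>0$, depending only on $p,\alpha,\tau$, with the following property. For every $m\ge m_0$ there are a starting point $W_0$ and losses $F_i(W)=\frac12\langle x_i,W\rangle^2$, with $\|x_i\|\le1$, such that*

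$$\|\mathbb EW_t\|\ge c\,e^{c\gamma t},\qquad \sum_i\mathbb E\bar F_i(W_t)\ge c\,e^{c\gamma t},\qquad\text{where }\gamma=1-(1-\eta)^l. \tag{3}$$

*This holds for all $t$, all $\eta\in(0,1]$, all $l\ge1$ and all $\tau$-fair always-on schedules.*

**Remark #1.** Parts (A1) and (A2) assume neither bounded delays nor similar data. If $\mathcal F$ has a minimizer, (A3) with $\eta l\asymp n^{-1/2}$ gives suboptimality $O(n^{-1/2})$. A client's weight in the objective is its number of writes multiplied by $a_i$. The proof of (A) uses only the marginals of each mask, so it also covers structured masks.

**Remark #2.** In (B), the point $W=0$ fits every example under every mask. The failure is therefore not a bias caused by conflicting optima. Nor is it caused by rare masks: for fixed $t,\eta,l$, we have $\|W_t\|\ge\frac c2e^{c\gamma t}$ with probability $1-O(1/m)$ (Appendix C).

**A correction.** The hidden preconditioner is known in advance, so each client can cancel it.

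**Corollary 2.** *Let $p$ be any table, and let client $i$ use step size $\eta(1-\alpha p_{ij})$ on group $j$. Then all of Theorem 1(A) holds with $a_i=b_j=1$.*

## 5 Idle Clients and Score-Based Masks

**Going beyond always-on clients.** The experiments of [1] use 104 clients in 8 capacity classes, with 8 clients active at a time. Such clients wait between a write and the next read. This removes the conservation law of Section 3 and makes the criterion stricter:

$$\text{columns } j,j' \text{ of } p \text{ are equal whenever some client has } p_{ij}>0 \text{ and } p_{ij'}>0. \tag{U}$$

If some client can receive every group, (U) says that each client has a single keep rate for the whole model.

**Theorem 3.** *Suppose every row of $p$ occurs at least twice. Then $p$ is stable for intermittent schedules if and only if (U) holds, and in that case one can take $C=1$.*

*If (U) fails, there is a periodic schedule with delays $t-1-r_t\le2$ for which (3) holds on a least-squares instance, for all large $m$, all $\eta\in(0,1]$ and all $l$. For a table with entries in $\{0,1\}$, $m=1$ suffices.*

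**`Hetero AsyncDrop`.** Algorithm 3 of [1] scores group $j$ by $\|W_t^j-W_0^j\|_1$. At each read, the $i$-th fastest client drops the group with the $i$-th largest score. We break ties by index and hold the step size constant. While the ranking stays fixed, the masks form a $0/1$ table, which satisfies (R). Changes in the ranking can nevertheless cause divergence.

**Theorem 4.** *Take four clients, four groups of one weight each, $\alpha=1/2$, $\eta=1/L$ and any $l$. Use the always-on schedule that repeats $(3,2,1,4,2,1)$, with clients numbered from fastest to slowest. There is a realizable least-squares problem with two examples on which the iterates and the training loss of `Hetero AsyncDrop` grow exponentially.*

The dropout rate here is 25%. Uniformly random masks at that rate are stable on the same instance, by Theorem 1.

## 6 Examples

**Common designs.** The table below applies both theorems. The entries $\xi_i,\rho_j$ lie in $(0,1]$, the vectors $(\xi_i)$ and $(\rho_j)$ are non-constant, and every device class has at least two clients.

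| Keep table | Always-on | Intermittent |
|---|---|---|
| One rate per device, $p_{ij}=\xi_i$ | stable | stable |
| One rate per layer, $p_{ij}=\rho_j$ | stable | **unstable** |
| Fixed nested submodels of different nonzero sizes | stable | **unstable** |
| Device factor times layer factor, $p_{ij}=\xi_i\rho_j$ | **unstable** | **unstable** |
| Rate $\xi_i$, except for one group that is never dropped | **unstable** | **unstable** |

In the first three rows, (R) holds with $(a_i,b_j)$ equal to $\big((1-\alpha\xi_i)^{-1},1\big)$, $(1,1-\alpha\rho_j)$ and $(1,1-\alpha)$, respectively. In the last two rows, $q$ has a nonzero minor, equal up to sign to $\alpha(\xi_i-\xi_{i'})(\rho_j-\rho_{j'})$ and $\alpha(1-\alpha)(\xi_i-\xi_{i'})$, respectively. No choice of $\alpha\in(0,1)$ stabilizes these two designs.

**Divergence with identical data.** Take $\alpha=1/2$ and

$$p=\begin{pmatrix}1&2/3\\1/3&1/5\end{pmatrix},\qquad q=\begin{pmatrix}1/2&2/3\\5/6&9/10\end{pmatrix}.$$

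Here $\det q\ne0$. The construction in Appendix C gives client $i$ an example with direction $(\sqrt{q_{i1}}/p_{i1},\,-\sqrt{q_{i2}}/p_{i2})$. For both clients this is proportional to $(1,-\sqrt3)$. Thus two clients holding *the same single training example* diverge, however small the step size.

## 7 Concluding Remarks

Whether asynchronous dropout is stable on convex losses can be read from its keep table. For always-on clients, an unstable table can be corrected locally.

Our analysis assumes exact local gradients and schedules that do not depend on the sampled masks. The divergence results are worst-case statements about linear models. The asynchronous version of FjORD, which uses nested submodels, is the weakest baseline in [1]. Theorem 3 suggests a possible cause, but we have not tested this on deep networks.

## References

[1] C. Dun, M. Hipolito, C. Jermaine, D. Dimitriadis, A. Kyrillidis. Efficient and light-weight federated learning via asynchronous distributed dropout. AISTATS 2023. arXiv:2210.16105.

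[2] C. Xie, S. Koyejo, I. Gupta. Asynchronous federated optimization. arXiv:1903.03934.

[3] E. Diao, J. Ding, V. Tarokh. HeteroFL: Computation and communication efficient federated learning for heterogeneous clients. ICLR 2021.

[4] S. Horváth et al. FjORD: Fair and accurate federated learning under heterogeneous targets with ordered dropout. NeurIPS 2021.

[5] E. Shulgin, P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484.

[6] Y. Deng, F. Qiao, M. Mahdavi. On the convergence and stability of distributed sub-model training. arXiv:2511.06132.

[7] Breaking the capacity bottleneck in model-heterogeneous federated learning via gradual model restoration. arXiv:2512.05372.

[8] X. Wu, C. Liu, S. Magnússon, M. Johansson. Delay-agnostic asynchronous coordinate update algorithm. ICML 2023. arXiv:2305.08535.

[9] D. Grishchenko, F. Iutzeler, J. Malick, M.-R. Amini. Distributed learning with sparse communications by identification. arXiv:1812.03871.

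[10] D. Chazan, W. Miranker. Chaotic relaxation. Linear Algebra and its Applications 2, 1969.

[11] A. Koloskova, S. U. Stich, M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. arXiv:2206.08307.

[12] M. Even, A. Koloskova, L. Massoulié. Asynchronous SGD on graphs: a unified framework for asynchronous decentralized and federated optimization. arXiv:2311.00465.

[13] J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, G. Joshi. Local adaptivity in federated learning: convergence and consistency. arXiv:2106.02305.

[14] F. P. Kelly. Reversibility and Stochastic Networks. Wiley, 1979.

## Appendix A. Proof of Theorem 1(A) and Corollary 2

Let $B$ be diagonal with entry $b_j$ on group $j$, and let $D_i=BQ_i^{-1}$. Then $D_i-B=\alpha D_iP_i\succeq0$ and $Z=B+\sum_i(D_i-B)$.

### A.1 An energy identity

Let $Y_{i,t}$ be the server model at the latest read of client $i$, counting the read that follows write $t$. Define

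$$\Phi_t=\|W_t-U\|_B^2+\sum_i\|Y_{i,t}-U\|_{D_i-B}^2,\qquad\text{so that }\Phi_0=\|W_0-U\|_Z^2 .$$

Fix $t$, and abbreviate $i=i_t$, $r=r_t$, $M=M_t$, $D=D_i$ and $V^s=V_t^s$. The write replaces $Y_{i,t-1}=W_r$ by $W_t$, so

$$\Phi_t-\Phi_{t-1}=\|W_t-U\|_D^2-\|W_{t-1}-U\|_B^2-\|W_r-U\|_{D-B}^2 .$$

Expanding the convex combination (2) in each coordinate gives

$$\|W_t-U\|_D^2=\|W_{t-1}-U\|_{D(I-\alpha M)}^2+\alpha\|V^l-MU\|_D^2-\tfrac{1-\alpha}{\alpha}\|W_t-W_{t-1}\|_D^2 .$$

The mask $M$ is independent of $(W_{t-1},W_r)$. Also $\mathbb E[D(I-\alpha M)]=B$ and $\mathbb E[\alpha DM]=D-B$. Hence

$$\mathbb E[\Phi_t-\Phi_{t-1}]=\alpha\,\mathbb E\big[\|V^l-MU\|_D^2-\|V^0-MU\|_D^2\big]-\tfrac{1-\alpha}{\alpha}\,\mathbb E\|W_t-W_{t-1}\|_D^2. \tag{4}$$

### A.2 Local training

Give the range of $M$ the Hilbert norm $|v|=\|v\|_D/\sqrt{a_i}$. Under (R) this equals $\|v\|$. In the setting of Corollary 2 it equals $\|v\|_{Q_i^{-1}}\ge\|v\|$. In both cases, local training is gradient descent in this norm, with step $\eta$, on the restriction $f$ of $F_i$. The function $f$ is nonnegative, convex and $L$-smooth in this norm.

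We use three standard facts. The gradient step is nonexpansive, $|\nabla f|^2\le2Lf$, and

$$|V^{s+1}-MU|^2\le|V^s-MU|^2-2\eta\big(f(V^{s+1})-f(MU)\big). \tag{5}$$

**Proof of (A1).** Identity (4) used only (2) and $V^0=MW_r$. It therefore also holds for the difference of two runs, with $U=0$. By nonexpansiveness, its right side is then nonpositive. This gives $\mathbb E\|W_t-W_t'\|_B^2\le\|W_0-W_0'\|_Z^2$.

**Proof of (A2).** Nonexpansiveness makes the step lengths nonincreasing, so $|V^s-V^0|\le s\eta|\nabla f(V^0)|$. By convexity, for $s\le l$,

$$f(V^s)\ge f(V^0)-s\eta|\nabla f(V^0)|^2\ge(1-2\eta lL)f(V^0).$$

Sum (5) over $s$, insert the result in (4), and sum over $t$. With $\Delta_t=W_t-W_{t-1}$,

$$\tfrac{1-\alpha}{\alpha}\min_i a_i\sum_{t\le T}\mathbb E\|\Delta_t\|^2+2\alpha\eta l\sum_{t\le T}a_{i_t}\big[(1-2\eta lL)\mathbb E\bar F_{i_t}(W_{r_t})-\bar F_{i_t}(U)\big]\le\Phi_0. \tag{6}$$

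Dropping the first term proves (A2).

**Proof of (A3).** Take $T=nN$. If $kN<t\le(k+1)N$, then $|r_t-kN|<N$. Each $\bar F_i$ is nonnegative, convex and $L$-smooth. Convexity and Young's inequality give, for $\theta>0$,

$$\bar F_i(W_{r_t})\ge(1-\theta)\bar F_i(W_{kN})-\frac L{2\theta}\|W_{r_t}-W_{kN}\|^2 .$$

Each difference $W_{r_t}-W_{kN}$ involves at most $N$ increments, and each increment is used by at most $2N$ values of $t$. The squared differences therefore sum to at most $2N^2\sum_{t\le T}\|\Delta_t\|^2$.

Choose $\theta=(\beta-2)\eta lL$. The first term of (6) then absorbs these errors. Finally, use $(1-2\eta lL)(1-\theta)\ge1-\beta\eta lL$ and Jensen's inequality for $\mathcal F$. ∎

## Appendix B. A Client with One Example

### B.1 Mean dynamics

Let $\iota:\mathbb R^J\to\mathbb R^{Jm}$ be the isometry that places $w_j/\sqrt m$ on every weight of group $j$. We take $W_0$ and all examples in its range. The law of $W_t$ is then invariant under permutations within groups, so $\mathbb EW_t=\iota w_t$ for some $w_t\in\mathbb R^J$.

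Consider a client $i$ with loss $\frac12\langle x,W\rangle^2$. Let $x=\iota u$, where $u$ is a unit vector supported on two groups, labelled $1,2$. Suppose the client keeps these with probabilities $p_1,p_2>0$, and put $P=\operatorname{diag}(p_1,p_2)$. Solving (1) gives

$$V^l=MW-g(\|Mx\|^2)\,Mxx^\top MW,\qquad g(s)=\eta\sum_{n=0}^{l-1}(1-\eta s)^n. \tag{7}$$

Let $\hat P$ be the diagonal matrix of the fractions actually kept in the two groups, and let $\hat s=u^\top\hat Pu=\|Mx\|^2$. Define

$$G=\mathbb E\big[g(\hat s)\hat Puu^\top\hat P\big],\qquad K_i=I-P^{-1}G .$$

Extend $K_i$ by the identity to the other groups. For a client with zero loss, set $K_i=I$. Taking expectations in (2) gives

$$w_{t,j}=q_{ij}\,w_{t-1,j}+(1-q_{ij})\,(K_iw_{r_t})_j,\qquad i=i_t. \tag{8}$$

### B.2 Local training increases a logarithmic potential

Let $\psi(d)=\min(d^2,1)$. For each $\mu\in(0,1)$ there is $c_\mu>0$ such that, for all $y,y'>0$,

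$$\log\big(\mu y+(1-\mu)y'\big)-\mu\log y-(1-\mu)\log y'\ge c_\mu\,\psi\big(\log(y/y')\big). \tag{9}$$

Indeed, with $d=\log(y/y')$, the left side is $\log(\mu e^d+1-\mu)-\mu d$. This function and its derivative vanish at $0$, and its second derivative is positive everywhere.

**Lemma 5.** *Let $h_1,h_2>0$, and choose the unit vector*

$$u\propto\Big(\frac1{p_1\sqrt{h_1}},\,-\frac1{p_2\sqrt{h_2}}\Big).$$

*Put $d_h(y)=\log(y_1/\sqrt{h_1})-\log(y_2/\sqrt{h_2})$. There are $c,C,m_0>0$, depending only on $P$ and $h$, such that the following holds for $m\ge m_0$, $\eta\in(0,1]$ and $l\ge1$. The matrix $K=K_i$ maps positive vectors to positive vectors, and for every $y>0$,*

$$\sum_{j=1}^2p_jh_j\log\frac{(Ky)_j}{y_j}\ge\gamma\Big(c\,\psi(d_h(y))-\frac C{\sqrt m}\Big).$$

*If $p_1=p_2=1$, one may take $C=0$ and $m_0=1$.*

*Proof.* Let $s=u^\top Pu\in(0,1]$. On $[0,1]$, the function $g$ is nonincreasing and $s\mapsto sg(s)=1-(1-\eta s)^l$ is nondecreasing. Since $g(1)=\gamma$, the number $\kappa=sg(s)$ satisfies $s\gamma\le\kappa\le\gamma\le1$.

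For $\hat s>0$, the same monotonicity places $g(\hat s)/g(s)$ between $1$ and $s/\hat s$. Moreover, $\|\hat Pu\|^2\le\hat s$. Thus $E=G/g(s)-Puu^\top P$ satisfies

$$\|E\|\le\mathbb E|\hat s-s|+\big\|\mathbb E[\hat Puu^\top\hat P]-Puu^\top P\big\|\le\frac1{2\sqrt m}+\frac1{4m}\le\frac1{\sqrt m}.$$

Here we used that the two kept fractions are independent, with variances at most $1/(4m)$. If $p_1=p_2=1$, then $E=0$.

Let $v=(\sqrt{h_1},\sqrt{h_2})$ and $\omega=v^\top Pv$. Since $u^\top Pv=0$,

$$\Pi:=I-\frac{uu^\top P}{s}=\frac{vv^\top P}{\omega},$$

and this matrix has positive entries. Therefore, entrywise,

$$K=(1-\kappa)I+\kappa\big(\Pi-s^{-1}P^{-1}E\big)\ge(1-\kappa)I+\kappa(1-\varepsilon)\Pi,$$

where $\varepsilon=\|E\|/(s\min_jp_j\min_{j,j'}\Pi_{jj'})=O(m^{-1/2})$. Choose $m_0$ so that $\varepsilon\le1/2$. Positivity follows, and concavity of the logarithm gives

$$\log\frac{(Ky)_j}{y_j}\ge\kappa\Big(\log\frac{(\Pi y)_j}{y_j}-2\varepsilon\Big).$$

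Put $\mu_j=p_jh_j/\omega$ and $\lambda_j=y_j/v_j$. Then $\mu_1+\mu_2=1$ and $(\Pi y)_j=v_j(\mu_1\lambda_1+\mu_2\lambda_2)$. By (9),

$$\sum_j\mu_j\log\frac{(\Pi y)_j}{y_j}=\log\sum_j\mu_j\lambda_j-\sum_j\mu_j\log\lambda_j\ge c_{\mu_1}\psi(d_h(y)).$$

Combine the last two displays, multiply by $\omega$, and use $s\gamma\le\kappa\le\gamma$. ∎

## Appendix C. Proof of Theorem 1(B)

Constants in C.1–C.3 depend only on $p,\alpha,\tau$.

### C.1 The instance

Join client $i$ to group $j$ when $p_{ij}>0$. The equations in (R) can be solved along a spanning forest of this bipartite graph. Since (R) fails, some remaining edge violates its equation. That edge closes a simple cycle.

After relabelling, the cycle has clients $1,\dots,k$ and groups $1,\dots,k$, where $k\ge2$. Client $i$ is adjacent to groups $i$ and $i+1$, taken modulo $k$, and

$$\Lambda:=\Big|\sum_{i=1}^k\log\frac{q_{ii}}{q_{i,i+1}}\Big|>0 .$$

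Give each client $i\le k$ the example of Lemma 5 on groups $i,i+1$, with $h_j=1/q_{ij}$. Give all other clients zero loss. Let $w_0$ be $1$ on the groups of the cycle and $0$ elsewhere. The other groups stay at $0$, and we omit them. By (8) and Lemma 5, $w_t>0$ for all $t$.

For client $i\le k$, the mismatch in Lemma 5 is

$$d_i(y)=\log\big(y_i\sqrt{q_{ii}}\big)-\log\big(y_{i+1}\sqrt{q_{i,i+1}}\big).$$

The terms $\log y_i$ cancel around the cycle. Hence, for every $y>0$,

$$\Big|\sum_{i=1}^kd_i(y)\Big|=\frac\Lambda2. \tag{10}$$

### C.2 The potential

Let $y_{i,t}$ be the mean vector at the latest read of client $i$, so that $\mathbb EY_{i,t}=\iota y_{i,t}$. Define

$$\Psi_t=\sum_{j=1}^k\Big[\log w_{t,j}+\sum_{i=1}^S(q_{ij}^{-1}-1)\log(y_{i,t})_j\Big],\qquad\Psi_0=0 .$$

With $i=i_t$, $y=w_{r_t}$ and $y'=K_iy$, we have

$$\Psi_t-\Psi_{t-1}=\underbrace{\sum_j\frac{\log w_{t,j}-q_{ij}\log w_{t-1,j}-(1-q_{ij})\log y_j'}{q_{ij}}}_{H_t}+\alpha\sum_j\frac{p_{ij}}{q_{ij}}\log\frac{y_j'}{y_j}.$$

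By (8), every summand of $H_t$ is nonnegative. Lemma 5 then gives

$$\Psi_t-\Psi_{t-1}\ge H_t+c_1\gamma\,\psi\big(d_{i_t}(w_{r_t})\big)-\frac{C_1\gamma}{\sqrt m}, \tag{11}$$

where we set $d_i=0$ for $i>k$.

### C.3 Every window produces a gain

Consider writes $t_0+1,\dots,t_0+2\tau$, and let $\epsilon=\Lambda/(16k\tau)$. We claim that the first two terms on the right of (11), which are nonnegative, sum to at least $c_2\gamma$ over this window.

*Case 1: some write in the window has $|\log(w_{t,j}/w_{t-1,j})|>\epsilon$.* By (8), $q_{i_tj}<1$ and $|\log(y_j'/w_{t-1,j})|>\epsilon$. By (9), $H_t$ is at least a positive constant. The claim follows because $\gamma\le1$.

*Case 2: there is no such write.* By (10), some $i\le k$ has $|d_i(w_{t_0})|\ge\Lambda/(2k)$. This client writes at least twice in the window. Its second write uses a model $w_r$ with $t_0<r<t_0+2\tau$. Thus

$$|d_i(w_r)|\ge\frac\Lambda{2k}-4\tau\epsilon=\frac\Lambda{4k},$$

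and the second term of (11) proves the claim.

Choose $m_0$ so that also $C_1/\sqrt{m_0}\le c_2/(4\tau)$. Summing (11) gives

$$\Psi_t\ge\frac{c_2\gamma t}{4\tau}-c_2 .$$

The potential is a combination, with fixed nonnegative weights, of logarithms of entries of vectors $w_{t'}$ with $t-\tau\le t'\le t$. One of these entries is therefore at least $c_3e^{c_3\gamma t}$. By (8), $w_t\ge(1-\alpha)^\tau w_{t'}$ entrywise. This proves the first bound in (3).

For the second bound, Jensen's inequality gives $\mathbb E\bar F_i(W_t)\ge\frac12\langle x_i,P_i\iota w_t\rangle^2$. For $i\le k$, this inner product is a fixed nonzero multiple of

$$w_{t,i}\sqrt{q_{ii}}-w_{t,i+1}\sqrt{q_{i,i+1}} .$$

Since $\Lambda>0$, these $k$ linear forms vanish together only at $0$. Their squares therefore sum to at least $c_4\|w_t\|^2$, which proves (3). The run started at $0$ stays there, so the table is unstable. ∎

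### C.4 Concentration

We justify Remark #2. Fix $t,\eta,l$, and allow constants to depend on them. The entries of $W_0$ and of the examples are $O(m^{-1/2})$. By induction using (2) and (7), so are the entries of $W_1,\dots,W_t$.

Flip one mask bit. At that write, $\|Mx\|^2$ and $x^\top MW$ change by $O(1/m)$, so the model changes by $O(m^{-1/2})$ in $\ell_1$. Later writes are linear maps with $\ell_1$ operator norm $O(1)$. Hence $\iota^\top W_t$ changes by $O(1/m)$.

There are $O(m)$ independent bits, so the Efron–Stein inequality gives $\mathbb E\|\iota^\top W_t-w_t\|^2=O(1/m)$. Chebyshev's inequality completes the argument.

## Appendix D. Proof of Theorem 3

**Sufficiency.** Partition the groups into classes with equal columns. Under (U), each client touches at most one class, and keeps all its weights with one probability $\xi_i$. Let $e_t$ be the expected squared distance between two runs on a fixed class.

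If write $t$ does not touch this class, then $e_t=e_{t-1}$. Otherwise, convexity of the square, nonexpansiveness of local training and independence of the mask give

$$e_t\le(1-\alpha\xi_{i_t})\,e_{t-1}+\alpha\xi_{i_t}\,e_{r_t}.$$

By induction $e_t\le e_0$. Sum over the classes.

**Necessity.** Suppose client $A$ keeps groups $1,2$ with probabilities $p_1,p_2>0$, while columns $1$ and $2$ differ. Let $A'$ be another client with the same row. We repeat a round whose participants all read the same model and then write in turn.

- If $p_1\ne p_2$, the order is $A,A'$. Put $h_j=q_{Aj}$.
- Otherwise, choose a client $e$ with $p_{e1}\ne p_{e2}$ and use the order $A,e,A'$. Put $h_j=q_{Aj}q_{ej}$.

In both cases $h_1\ne h_2$. Give $A$ the example of Lemma 5 for $h$, and give $A'$ the example for $(1,1)$. All other clients have zero loss. Those outside the round may read and write without delay between rounds, which changes nothing.

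Start from $w=(1,1)$ on the two groups and $0$ elsewhere. By (8), a round maps $w$ to

$$w_j^+=w_j+\alpha p_jh_j\big((K_Aw)_j-w_j\big)+\alpha p_j\big((K_{A'}w)_j-w_j\big).$$

Since $h_j\le1-\alpha p_j$, this is a convex combination of three positive numbers. Concavity and Lemma 5 give

$$\log\frac{w_1^+w_2^+}{w_1w_2}\ge\gamma\Big(c\,\psi(d_h(w))+c\,\psi(d_{(1,1)}(w))-\frac C{\sqrt m}\Big).$$

The two mismatches differ by $\frac12|\log(h_1/h_2)|$, so one of them has at least half this magnitude. For large $m$, the right side is therefore at least $c'\gamma$. For a $0/1$ table $C=0$, so $m=1$ suffices.

Thus $w_1w_2$ grows by a factor of at least $e^{c'\gamma}$ per round. Together with $w_t\ge(1-\alpha)w_{t-1}$, this gives the first bound in (3). The second follows as in C.3, because the forms $w_1/\sqrt{h_1}-w_2/\sqrt{h_2}$ and $w_1-w_2$ are linearly independent. ∎

## Appendix E. Proof of Theorem 4

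### E.1 The instance

Let $\delta>0$ be small, and take $W_0=(1,1,0,0)$. Clients 1 and 2 have zero loss. The loss of client 3 is half the squared distance from the first two weights to the line $\mathbb R(1-\delta,1+\delta)$. Client 4 uses the line $\mathbb R(1+\delta,1-\delta)$. Each is a least-squares loss with one unit example and label $0$. With $\eta=1/L=1$, local training is the orthogonal projection onto the line, for any $l$.

Weights 3 and 4 never move, so they always occupy ranks 3 and 4. Clients 3 and 4 therefore always hold both of weights 1 and 2. Of these two, client 1 holds the one with the lower score, and client 2 holds the one with the higher score. The score of a weight with value $y$ is $|y-1|$.

Round $n$ consists of a *data write* (client 3 for odd $n$, client 4 for even $n$), then a write by client 2, then one by client 1. The *leading* weight is weight 2 in odd rounds and weight 1 in even rounds. The other weight is *trailing*. In the order (leading, trailing), denote the server's values after the three writes by

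$$(x_n,x_n'),\qquad(y_n,y_n'),\qquad(z_n,z_n').$$

The data client reads $(x_n,x_n')$. Two rounds later it returns $\sigma_n\,(1+\delta,1-\delta)$, where

$$\sigma_n=\frac{(1+\delta)x_n+(1-\delta)x_n'}{2(1+\delta^2)},\qquad\sigma_{-1}=\sigma_0=\frac1{1+\delta^2}.$$

### E.2 The first three rounds

The table lists displacements from $1$ in units of $\delta/128$, omitting terms of order $\delta^2$.

| $n$ | $(x_n,x_n')$ | $(y_n,y_n')$ | Client 2 now holds | $(z_n,z_n')$ | Client 1 now holds |
|---|---|---|---|---|---|
| 1 | $(64,-64)$ | $(64,-32)$ | leading | $(32,-32)$ | leading |
| 2 | $(48,-48)$ | $(48,8)$ | leading | $(48,20)$ | trailing |
| 3 | $(74,-40)$ | $(74,4)$ | leading | $(47,4)$ | trailing |

The only first-order tie is resolved by the exact values

$$(z_1-1,\;z_1'-1)=\frac{\delta}{4(1+\delta^2)}\,\big(1-\delta,\,-(1+\delta)\big).$$

The trailing weight has the larger score there, so client 1 holds the leading weight.

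### E.3 The regular pattern

Call a round *regular* if it ends with client 2 holding the leading weight and client 1 holding the trailing weight. Rounds 2 and 3 are regular. If rounds $n-1$ and $n$ are regular, then $y_n=x_n$ and

$$x_{n+1}=\frac{z_n'+(1+\delta)\sigma_{n-1}}2,\qquad x_{n+1}'=\frac{z_n+(1-\delta)\sigma_{n-1}}2,$$

$$y_{n+1}=x_{n+1},\qquad y_{n+1}'=z_{n+1}'=\frac{x_{n+1}'+x_n}2,\qquad z_{n+1}=\frac{x_{n+1}+z_n'}2 .$$

Thus $s_n=(x_n,z_n,z_n',\sigma_n,\sigma_{n-1})$ obeys $s_{n+1}=A_\delta s_n$. The matrix $A_\delta$ is nonnegative and analytic in $\delta$. The matrix $A_0$ is stochastic and irreducible, so its eigenvalue $1$ is simple. Hence $A_\delta$ has an analytic eigenpair $(\rho,v)$ near $(1,\mathbf 1)$, which we normalize by $v_5=1$.

Substitution in the recursion shows that

$$A_\delta\Big(\mathbf 1+\tfrac\delta{65}(31,15,1,2,0)\Big)=\mathbf 1+\tfrac\delta{65}(33,17,3,4,2)+O(\delta^2).$$

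The first-order equation for a normalized simple eigenpair has a unique solution. Therefore

$$\rho=1+\tfrac{2\delta}{65}+O(\delta^2),\qquad v=\mathbf 1+\tfrac\delta{65}(31,15,1,2,0)+O(\delta^2).$$

### E.4 The pattern persists

The table gives $s_3=\mathbf 1+\frac\delta{128}(74,47,4,17,0)+O(\delta^2)$. For small $\delta$, we have $\rho>1$, and the entrywise bounds

$$\big(1-\tfrac\delta{65}\big)\rho^{n-3}v\le s_n\le\big(1+\tfrac{10\delta}{65}\big)\rho^{n-3}v \tag{12}$$

hold at $n=3$. Suppose they hold at $n$ and rounds $2,\dots,n$ are regular. Nonnegativity of $A_\delta$ gives (12) at $n+1$. With error terms independent of $n$, it follows that

$$\min(x_{n+1},z_{n+1})\ge\rho^{n-2}\big(1+\tfrac{14\delta}{65}-O(\delta^2)\big),$$

$$\rho^{n-2}\big(1-O(\delta^2)\big)\le z_{n+1}'\le\rho^{n-2}\big(1+\tfrac{11\delta}{65}+O(\delta^2)\big).$$

Hence each $y\in\{x_{n+1},z_{n+1}\}$ satisfies $y>z_{n+1}'$ and $y+z_{n+1}'>2$, so $|y-1|>|z_{n+1}'-1|$. The leading weight thus has the larger score when clients 2 and 1 read. Round $n+1$ is regular, which completes the induction.

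By (12), the iterates grow like $\rho^n$. The two lines are distinct, so $F_3+F_4$ is a positive definite quadratic form in the first two weights, and it grows exponentially as well. ∎
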